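# How Many Records Must a Model Expose? An Exact Law for Bayesian Differential Privacy of O-Minimal Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian differential privacy (BDP) protects typical records and charges the exceptions to a failure probability $\delta_\mu$. We ask how small this probability can be for an accurate learner. We answer the question, to first order in the sample size $n$, for every class of binary classifiers definable in an o-minimal structure over the reals. This covers fixed architectures built from arithmetic, comparisons and exponentials. For distribution-free learning from i.i.d. data with vanishing excess error, and for every fixed $\varepsilon>0$, the optimal value is $\delta_\mu=(r+o(1))/n$. Here $r$ is an integer: the number of thresholds that the class can move independently. It is at most the number of parameters, and it can equal one while the VC dimension is arbitrarily large. For other VC classes we place the optimal constant between $r$ and the VC density. The results are information-theoretic. The learner may be improper, and the lower bound uses inputs of unlimited precision.

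## 1. Introduction

Trained models can reveal their training records. Differential privacy (DP) prevents this for every record in every dataset, but at a high price. Even a threshold on the real line cannot be learned under DP with the customary small $\delta$ (Alon et al., 2019).

Triastcyn & Faltings (2020) argued that much of the price of DP is paid for a few unusual records. Their Bayesian differential privacy draws the differing record from the data distribution $\mu$, so that rare records can be charged to $\delta_\mu$. Their accountant estimates the resulting guarantee for a given training run. It leaves open how good a guarantee the learning problem permits.

We study that question. The product $n\delta_\mu$ can be read as the expected number of training records whose protection fails. One might expect its optimal value to grow with the required accuracy, to fall as $\varepsilon$ increases, and to follow the VC dimension. For o-minimal classes, once the sample is large enough, it does none of these. It converges to an integer determined by the order structure of the class.

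Our contributions are:

- an exact formula for the limiting value of $n\delta_\mu$ for **each** o-minimal class of binary classifiers (Theorem 1);
- an accounting theorem that bounds the total failure probability of all records by the growth rate of a partition function (Theorem 2), and hence by the VC density for any VC class;
- a geometric counting theorem that, for o-minimal classes, removes the contribution of all parameters that do not move a threshold (Theorem 3);
- a matching lower bound that holds for every class, every finite $\varepsilon$ and improper learners (Theorem 4).

## 2. Related Work

Averaging a privacy guarantee over random data goes back to random DP (Hall et al., 2011). The quantities we bound on a fixed dataset are those of per-instance DP (Wang, 2019).

With small worst-case $\delta$, a class is privately learnable exactly when its Littlestone dimension is finite (Alon et al., 2019; Bun et al., 2020). Moran & Yan (2026) and Dharangutte & Sanyal (2027) give sharp sample bounds in that regime. Finite Littlestone dimension is the case $r=0$ of our formula. For o-minimal classes with $r>0$, we measure exactly how far private learning is from being possible. Our lower bound adapts the Ramsey homogenisation of Alon et al. (2019), applying it to second moments in order to count exposed records.

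The closest upper bounds come from learning with public data (Beimel et al., 2013; Alon, Bassily & Moran, 2019). They give up about $\mathrm{VC}/\alpha$ records to reach excess error $\alpha$. These records define a finite cover, to which the exponential mechanism (McSherry & Talwar, 2007) is applied. Dagan & Feldman (2020) use a random subsample for the same purpose. We keep this architecture and choose the cover by a well-order, as Steinke & Zakynthinou (2020) do for risk minimisers. A different route is a stable compression scheme, whose size bounds the number of exposed records on realisable data. For halfspaces in $\mathbb R^d$, the support vector machine gives $d+1$ (Bousquet et al., 2020).

Our parameter $r$ is a single-class version of the op-dimension of Guingona & Hill (2015), which builds on Shelah's independent orders. Trading accuracy against a rank to obtain stability appears, with the Littlestone dimension as the rank, in Ghazi et al. (2021).

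## 3. Motivation

Suppose patients are labelled positive when a measurement lies below an unknown threshold. A learner can publish the largest measurement among its positive patients. Its expected error is at most $1/(n+1)$. One patient is exposed, and removing any other patient leaves the output unchanged. Thus $\delta_\mu\le 1/n$, although the worst-case $\delta$ is one.

Now let each patient have $d$ measurements. A positive label requires both an unknown linear equation and a threshold on the first measurement. The VC dimension is at least $d$, and the number of possible labellings grows at least as fast as $n^d$. Both measures suggest that about $d$ patients must be exposed.

However, the two conditions behave differently. An equation satisfied by many patients is determined many times over, so no single patient is needed for it. A threshold can slide until it meets the next patient. This suggests that the right answer is still one.

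In a general model the two kinds of behaviour are mixed, and the mixture varies over the parameter space. We need a learner that separates them automatically.

## 4. The Exposure Number

We state the main result and then develop its three ingredients. The proofs are in the appendix.

### 4.1 Definition

A dataset is a sequence $D=((x_i,y_i))_{i\le n}$ in $X\times\{0,1\}$, and $D^{-i}$ omits its $i$-th record. A learner $\mathcal A$ for sample size $n$ accepts datasets of sizes $n$ and $n-1$ and returns a random function $f:X\to\{0,1\}$. Write $P_D$ for its output law and $L_D(f)$ for the number of mistakes of $f$ on $D$.

For a nonempty class $H$, the *excess error* is $\mathbb E\,\mathrm{err}_\mu(f)-\inf_{h\in H}\mathrm{err}_\mu(h)$, where $D\sim\mu^n$. We take distributions to be discrete, with arbitrary countable support, to avoid questions of measurability. Our privacy and empirical error bounds hold on each individual dataset.

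For a given $\varepsilon$, let $\delta_i(D)$ be the least $\delta\ge0$ such that, for all events $E$,
$$P_D(E)\le e^\varepsilon P_{D^{-i}}(E)+\delta,\qquad P_{D^{-i}}(E)\le e^\varepsilon P_D(E)+\delta .$$
We call $\sum_i\delta_i(D)$ the *exposure* on $D$.

**Definition 1 (BDP).** A learner is $(\varepsilon,\delta_\mu)$-BDP under $\mu$ if $\mathbb E_{D\sim\mu^n}\sum_i\delta_i(D)\le n\delta_\mu$.

This is BDP with all records drawn from $\mu$ and with an attacker who knows the differing record. It follows from the strong definition of Triastcyn & Faltings, and it implies their weak inequality averaged over the data. We require it under every $\mu$. If the other records were arbitrary, that requirement would reduce to DP by taking point masses.

**Definition 2 (Exposure number).** $\chi_\varepsilon(H)$ is the infimum of the numbers $c\ge 0$ for which there are learners $\mathcal A_n$ with two properties. Their excess error tends to zero uniformly in $\mu$. For all large $n$, they are $(\varepsilon,c/n)$-BDP under every $\mu$.

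**Definition 3 (Order rank).** An *$r$-grid of side $s$* consists of points $x_{j,t}$, for $j\in[r]$ and $t\in[s]$, and hypotheses $h_a\in H$, for $a\in\{0,\dots,s\}^r$, such that
$$h_a(x_{j,t})=\mathbf 1[t\le a_j].$$
The order rank $r(H)$ is the supremum of the $r\ge0$ for which $H$ has $r$-grids of every side.

An expansion of the real field is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals. We call $H=\{h_\theta:\theta\in\Theta\}$ an *o-minimal class with $W$ parameters* if $\Theta\subseteq\mathbb R^W$, $X\subseteq\mathbb R^d$ and the map $(\theta,x)\mapsto h_\theta(x)$ are definable in such a structure. By Wilkie (1996), this includes fixed finite networks with ReLU, sigmoid, tanh and softmax layers.

**Theorem 1 (Exact law).** *Let $H$ be an o-minimal class with $W$ parameters and order rank $r$. Then*
$$\chi_\varepsilon(H)=r\qquad\text{for every }\varepsilon\in(0,\infty).$$
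*More precisely, for each $\gamma\in(0,1/4)$ there are learners with excess error $O(n^{-\gamma})$ whose exposure, at some $\varepsilon_n=O(n^{-\gamma})$ and on every dataset, is at most*
$$\frac{r+\gamma W}{1-4\gamma}+o(1).$$
*The implied constants depend only on $H$ and $\gamma$.*

### 4.2 Privacy Accounting

Our learner takes classes $G_0,\dots,G_W$ with $G_0\neq\emptyset$, real offsets $c_0,\dots,c_W$, and numbers $\lambda>0$ and $0<q_0<q_1<1$. Fix a well-order on each class. None of these choices depends on the data. For $f\in G_k$, define the score
$$S_D(k,f)=L_D(f)+c_k.$$

For a set $U$ of record indices, let $R_U$ consist of the pairs $(k,f)$ in which $f$ is the first member of $G_k$ with its labelling of $(x_i)_{i\in U}$. These finite sets are nested: $U\subseteq U'$ implies $R_U\subseteq R_{U'}$.

**The learner.**

1. Draw $q\in[q_0,q_1]$ with $\ln q$ uniform.
2. Put each record index in $U$ independently with probability $q$.
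3. Draw $(k,f)\in R_U$ with probability proportional to $\exp(-\lambda S_D(k,f))$, and publish $f$.

A *pattern* of $G_k$ is a vector $(f(x_i))_{i\le n}$ with $f\in G_k$. Scores depend only on levels and patterns. Let $S^*$ be the least score, and set
$$K=\sum_k\ \sum_{\text{patterns }p\text{ of }G_k}e^{-\lambda(S_D(k,p)-S^*)},\qquad \ell=1+\ln|R_{[n]}|.$$
Thus $K$ is a weighted count of the nearly optimal patterns.

**Theorem 2 (Accounting).** *For every dataset $D$ there are numbers $b_i\ge0$ such that, for all events $E$,*
$$P_D(E)\le e^\lambda P_{D^{-i}}(E)+b_i,\qquad P_{D^{-i}}(E)\le\frac{e^\lambda}{1-q_1}P_D(E),\tag{1}$$
*and*
$$\sum_i b_i\le\frac{\ln K+\lambda\ell/q_0}{\ln(q_1/q_0)}.\tag{2}$$
*The expected score of the selected pair is at most $S^*+\ell/q_0+\ell/\lambda$.*

A record is charged only when the published candidate would be absent without it. These charges sum to at most a logarithmic derivative of the partition function, and the random choice of $q$ integrates that derivative.

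Let $\Pi(n)$ be the largest number of patterns of $H$ on $n$ points. The *VC density* is $\rho(H)=\limsup_n\ln\Pi(n)/\ln n$. Taking $H$ as the only class gives the following.

**Corollary 1.** *Every class of finite VC dimension satisfies $\chi_\varepsilon(H)\le\rho(H)$ for all $\varepsilon>0$.*

### 4.3 Counting Nearly Optimal Patterns

VC density also counts accidental patterns, such as a hyperplane passing exactly through a few sample points. To remove these, we reward a hypothesis for the dimension of the parameter set that agrees with it.

The *version space* $C(p)\subseteq\Theta$ of a labelling $p$ of finitely many points is the set of parameters that produce $p$. For an o-minimal class, define
$$G_k=\{f:X\to\{0,1\}\ :\ \dim C(f|_Y)\ge k\text{ for every finite }Y\subseteq X\},\tag{3}$$
with $\dim\emptyset=-\infty$. Then $H\subseteq G_0$ and $G_{W+1}=\emptyset$. Every pattern of $G_k$ is also a pattern of $H$.

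Call a pattern of $G_k$ *$\Delta$-isolated* if it differs from every pattern of $G_{k+1}$ in at least $\Delta$ coordinates.

**Theorem 3 (Isolated patterns).** *For an o-minimal class with $W$ parameters and order rank $r$, there is a constant $C$ with the following property. On any $n$ points, for $0\le k\le W$ and $0<\Delta\le n$, the number of $\Delta$-isolated patterns of $G_k$ is at most*
$$C\,(n/\Delta)^W\,n^r.$$

We use the offsets $c_k=-2\Delta k$. A pattern that is not isolated can then improve its score by $\Delta$ by moving up one level, so it contributes very little to $K$. With $\Delta=n^{1-\gamma}$, this replaces the exponent $\rho$ by $r+\gamma W$.

### 4.4 Lower Bound

**Theorem 4.** *Let $H$ be any class of order rank at least $r$, and let $\varepsilon<\infty$. Suppose a possibly improper learner has expected error at most $\alpha$ on every finitely supported realisable distribution.*

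1. *If it is $(\varepsilon,\delta)$-BDP under all these distributions, then $\delta\ge r(1-2\alpha)/n$.*
2. *If it is $(\varepsilon,\delta)$-DP under addition and removal, and $0<\alpha\le1/4$, then $\delta\ge r/(8\alpha n)$.*

On a suitable part of a large grid, the local average of the output can change noticeably only at a training point. An accurate output must change along nearly all of the $r$ rows, and each change identifies a record.

### 4.5 Discussion

**Relation to DP.** For $r\ge1$, Theorem 4 shows that $n\delta$ diverges under DP as the error tends to zero. Under BDP it stays at $r+o(1)$ for o-minimal classes. This gain is shared unevenly, since particular records may still have large $\delta_i(D)$.

**Relation to strong BDP.** Fix $\varepsilon>\lambda-\ln(1-q_1)$ and apply (1) to the event that the privacy loss is at least $\varepsilon$. That event has probability at most $b_i/(1-e^{\lambda-\varepsilon})$ in one direction and zero in the other. Under the strong definition, averaged over $D\sim\mu^n$, the optimal constant for an o-minimal class therefore lies between $r$ and $r/(1-e^{-\varepsilon})$.

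**Scope.** Our learner outputs a pointwise limit of members of $H$, and we make no claim about computing it. The grids in Theorem 4 are of Ramsey size, so that theorem does not apply to a fixed finite input domain. For VC classes that are not o-minimal, we prove only $r\le\chi_\varepsilon\le\rho$.

## 5. Evaluation

We now evaluate the formula on concrete models. Gradients at the decision boundary give a useful test.

**Proposition 1.** *An o-minimal class with $W$ parameters satisfies $r\le\rho\le W$. Suppose also that $h_\theta(x)=\mathbf 1[F(\theta,x)>0]$. Let $(\theta_0,x_1),\dots,(\theta_0,x_m)$ be interior points of $\Theta\times X$ near which $F$ is $C^1$, and at which $F=0$ and $\nabla_xF\ne0$. If the vectors $\nabla_\theta F(\theta_0,x_j)$ are linearly independent, then $r\ge m$.*

Thus an o-minimal network whose boundary gradients span the parameter space, at even one parameter value, has exposure number exactly $W$. The upper bound $W$ does not depend on depth, whereas the VC dimension of ReLU networks can grow with depth at a fixed number of weights (Bartlett et al., 2019).

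| Class on $\mathbb R^d$, $d\ge2$ | VC dimension | VC density | $\chi_\varepsilon$ |
|---|---|---|---|
| Affine hyperplanes $\mathbf 1[x\in A]$ | $\ge d$ | $\ge d$ | $0$ |
| Hyperplane and threshold, $\mathbf 1[x\in A,\ x_1\le c]$ | $\ge d$ | $\ge d$ | $1$ |
| Halfspaces | $d+1$ | $d$ | $d$ |

The second row confirms the guess in Section 3. It also shows that neither VC dimension nor VC density approximates the exposure number within any fixed factor, even when that number is positive.

## 6. Conclusion

For o-minimal binary classifiers, distribution-free learning with vanishing excess error has optimal Bayesian failure probability $(r+o(1))/n$. Increasing $\varepsilon$ cannot lower the constant $r$, and the same constant can be approached with $\varepsilon$ tending to zero. We do not determine the constant for arbitrary VC classes, or whether it can be attained efficiently or at the optimal statistical rate.

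## References

- Alon, N., Bassily, R., and Moran, S. Limits of private learning with access to public data. *NeurIPS*, 2019.
- Alon, N., Livni, R., Malliaris, M., and Moran, S. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019. (Cited as Alon et al.)
- Aschenbrenner, M., Dolich, A., Haskell, D., Macpherson, D., and Starchenko, S. Vapnik–Chervonenkis density in some theories without the independence property, I. *Trans. AMS*, 2016.
- Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- Beimel, A., Nissim, K., and Stemmer, U. Private learning and sanitization: pure vs. approximate differential privacy. *RANDOM*, 2013.
- Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- Bun, M., Livni, R., and Moran, S. An equivalence between private classification and online prediction. *FOCS*, 2020.
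- Cover, T. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.
- Dagan, Y. and Feldman, V. PAC learning with stable and private predictions. *COLT*, 2020.
- Dharangutte, P. and Sanyal, A. The sample complexity of private PAC learning. arXiv:2612.50950, 2027.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- van den Dries, L. and Miller, C. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
- Ghazi, B., Golowich, N., Kumar, R., and Manurangsi, P. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.
- Guingona, V. and Hill, C. D. On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension. *Ann. Pure Appl. Logic*, 2015.
- Hall, R., Rinaldo, A., and Wasserman, L. Random differential privacy. arXiv:1112.2680, 2011.
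- McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.
- Moran, S. and Yan, C. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
- Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- Triastcyn, A. and Faltings, B. Bayesian differential privacy for machine learning. *ICML*, 2020. arXiv:1901.09697.
- Wang, Y.-X. Per-instance differential privacy. *J. Privacy and Confidentiality*, 2019.
- Wilkie, A. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*, 1996.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

Fix $D$. Write $w(k,f)=\exp(-\lambda S_D(k,f))$ and $Z(U)=\sum_{R_U}w$. Let $Q_U$ be the distribution $w/Z(U)$ on $R_U$. It suffices to prove (1) when the whole pair $(k,f)$ is published, in which case $P_D=\mathbb E\,Q_U$.

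**One record.** Put $P'=\mathbb E\,Q_{U\setminus i}$. This law uses the same candidates as $P_{D^{-i}}$. Removing record $i$ from the score multiplies each weight by a number in $[1,e^\lambda]$, so
$$e^{-\lambda}P'\le P_{D^{-i}}\le e^\lambda P'.$$

On $R_{U\setminus i}$ we have $Q_U\le Q_{U\setminus i}$. The rest of $R_U$ has $Q_U$-mass $1-Z(U\setminus i)/Z(U)$. Hence $P_D(E)\le P'(E)+b_i$, where
$$b_i=\mathbb E\left[1-\frac{Z(U\setminus i)}{Z(U)}\right].$$

Given $q$, the event $i\notin U$ has probability at least $1-q_1$ and is independent of $U\setminus i$. Thus $P_D\ge(1-q_1)P'$. This proves (1).

**Approximation.** Let $(k^*,f^*)$ have score $S^*$. Let $g$ be the Hamming distance, on all $n$ records, between $f^*$ and the first member of $G_{k^*}$ that agrees with it on $U$.

A fixed pattern at distance greater than $u$ from $f^*$ agrees with it on $U$ with probability at most $e^{-qu}$. A union bound gives
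$$\mathbb E[g\mid q]\le\int_0^\infty\min\{1,|R_{[n]}|e^{-qu}\}\,du=\ell/q.\tag{4}$$
By construction, $R_U$ contains a pair of score at most $S^*+g$.

**All records.** Let $\varphi(q)$ be the expectation of $\ln Z(U)$ at sampling rate $q$. Differentiating this polynomial in $q$ gives the Margulis–Russo formula
$$q\varphi'(q)=\sum_i\mathbb E\left[\ln\frac{Z(U)}{Z(U\setminus i)}\ \Big|\ q\right].$$
We have $1-1/z\le\ln z$, and $q$ has density $1/(q\ln(q_1/q_0))$. Therefore
$$\sum_i b_i\le\frac{\varphi(q_1)-\varphi(q_0)}{\ln(q_1/q_0)}.$$

The set $R_{[n]}$ has exactly one member for each level and pattern. Hence $\varphi(q_1)\le\ln Z([n])=\ln K-\lambda S^*$. By (4), $\varphi(q_0)\ge-\lambda S^*-\lambda\ell/q_0$. This proves (2).

**Score.** The entropy of $Q_U$ equals $\ln Z(U)+\lambda\mathbb E_{Q_U}S_D$ and is at most $\ell$. Since $\ln Z(U)\ge-\lambda(S^*+g)$, we get $\mathbb E_{Q_U}S_D\le S^*+g+\ell/\lambda$. Now apply (4). ∎

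### A.2 Proof of Theorem 3

We use the following facts about o-minimal expansions of the real field. The first three are in van den Dries (1998, Chapters 3, 4, 6 and 7) and van den Dries & Miller (1996). The fourth is the o-minimal case of Aschenbrenner et al. (2016, Theorem 1.1).

- **(F1)** A definable set is a finite union of $C^2$ cells, which can be chosen so that a given definable map is $C^2$ on each. A $k$-dimensional cell projects homeomorphically onto an open subset of a coordinate $k$-plane. Decompositions exist uniformly in definable families, and dimension is definable in families. The dimension of a finite union is the largest dimension of its members.
- **(F2)** Every nonempty definable set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.
- **(F3)** Definable choice holds, and definable equivalence relations have definable transversals, uniformly in families. If all fibres of a definable surjection $A\to B$ have dimension at least $j$, then $\dim A\ge\dim B+j$.
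- **(F4)** For definable $\Phi\subseteq\mathbb R^j\times\mathbb R^l$ there is a constant $C$ such that, for all $v_1,\dots,v_n$, the vector $(\mathbf 1[(u,v_i)\in\Phi])_{i\le n}$ takes at most $Cn^j$ values as $u$ ranges over $\mathbb R^j$.

By (F4), $\Pi(n)=O(n^W)$. An $r$-grid of side $s$ gives $(s+1)^r\le\Pi(rs)$. Hence
$$r\le\rho\le W.\tag{5}$$

**Lemma 1.** *The patterns of $G_k$ are exactly the labellings $p$ with $\dim C(p)\ge k$.*

*Proof.* One inclusion is the definition. Conversely, suppose $\dim C(p)\ge k$. For each finite $Y$ containing the labelled points, consider the functions $f$ that extend $p$ and satisfy $\dim C(f|_Y)\ge k$.

They form a closed subset of $\{0,1\}^X$. It is nonempty, because $C(p)$ is the finite union of the version spaces of the extensions of $p$ to $Y$. These closed sets shrink as $Y$ grows. By compactness they have a common member, and it belongs to $G_k$. ∎

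The next lemma is where the order rank enters.

**Lemma 2.** *Let $(V_z)$ be a definable family of subsets of $\Theta$, each of dimension at most $k$. There is a constant $C$ such that, for every $z$ and every $n$ points, at most $Cn^r$ patterns $p$ satisfy $\dim(C(p)\cap V_z)=k$.*

*Proof.* If $k=0$, the sets $V_z$ have bounded cardinality. Otherwise, by (F1), we can split $V_z$ into boundedly many cells, discard those of lower dimension, and reparametrise. We may thus assume that $V=V_z$ is open in $\mathbb R^k$. All the sets constructed below are definable uniformly in $z$.

**Step 1: two-sided boundaries.** For $x\in X$ and $y\in\{0,1\}$, let $O_x^y$ be the set of $\theta\in V$ that have a neighbourhood on which $h_{\theta'}(x)=y$ for almost every $\theta'$. These two sets are open and disjoint. They are definable, because a definable set is null exactly when it has empty interior.

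Put $B_x=V\setminus(O_x^0\cup O_x^1)$. Define $T(\theta,x)=y$ on $O_x^y$ and $T(\theta,x)=*$ on $B_x$. By (F2), $\dim B_x\le k-1$. Let $M_x$ be the set of points of $B_x$ near which $B_x$ is a $C^2$ hypersurface. By (F1) and (F2), $\dim(B_x\setminus M_x)\le k-2$.

Near a point of $M_x$, each side of the hypersurface is connected and therefore lies in one of the sets $O_x^y$. The two sides have different labels, since otherwise the point would not belong to $B_x$.

Let $\mathcal N(\theta)$ be the span of the normals at $\theta$ to all the hypersurfaces $M_x$ that contain $\theta$. The orthogonal projection onto $\mathcal N(\theta)$ is a definable function of $\theta$. Let $V'$ be the open set of points near which this function is $C^2$. Then $\dim(V\setminus V')<k$, and $\dim\mathcal N$ is locally constant on $V'$.

**Step 2: $\dim\mathcal N\le r$ on $V'$.** Work in a ball on which $\dim\mathcal N=m\ge1$. By definable choice, select points $x_1(\theta),\dots,x_m(\theta)$ whose hypersurfaces pass through $\theta$ with linearly independent unit normals $\nu_j(\theta)$. Orient each normal towards label one.

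The hypersurfaces are $C^2$, so we can also choose a definable $\kappa(\theta)>0$ with the following property. If $|\theta'-\theta|<\kappa(\theta)$ and
$$|\langle\nu_j(\theta),\theta'-\theta\rangle|>|\theta'-\theta|^2/\kappa(\theta),$$
then $T(\theta',x_j(\theta))$ is one when the inner product is positive and zero when it is negative.

Choose a point $\theta_0$ at which $\kappa$ and all the $\nu_j$ are continuous. Choose vectors $u_l$ with $\langle\nu_j(\theta_0),u_l\rangle=\mathbf 1[j=l]$. For fixed $s$ and small $\tau>0$, set
$$\theta_{j,t}=\theta_0+\tau(t-\tfrac12)u_j,\qquad x_{j,t}=x_j(\theta_{j,t}),\qquad\theta_a=\theta_0+\tau\sum_la_lu_l,$$
where $t\in[s]$ and $a\in\{0,\dots,s\}^m$. As $\tau\to0$,
$$\langle\nu_j(\theta_{j,t}),\theta_a-\theta_{j,t}\rangle=\tau(a_j-t+\tfrac12)+o(\tau),\qquad|\theta_a-\theta_{j,t}|^2=O(\tau^2).$$
Hence $T(\theta_a,x_{j,t})=\mathbf 1[t\le a_j]$ for small $\tau$. Almost every parameter near $\theta_a$ gives a member of $H$ with these labels. Thus $H$ has $m$-grids of every side, and $m\le r$.

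**Step 3: the other directions do not change $T$.** Let $v$ be a nonvanishing $C^2$ vector field on an open part of $V'$, everywhere orthogonal to $\mathcal N$. Take local flow-box coordinates $Q\times I$, with $Q\subseteq\mathbb R^{k-1}$, in which its trajectories are the segments $\{u\}\times I$.

Fix $x$. The field $v$ is tangent to $M_x$, so every point of $M_x$ in the box is critical for the projection to $Q$. By Sard's theorem for manifolds of equal dimension, the image of $M_x$ is null. The image of $B_x\setminus M_x$ is also null, because that set is a finite union of manifolds of dimension at most $k-2$. When $k=1$, both sets simply miss the box.

Almost every segment therefore avoids $B_x$ and lies in a single set $O_x^y$. Now suppose that one point of an arbitrary segment lies in $O_x^y$. By openness, almost every nearby segment lies entirely in $O_x^y$. The label is then $y$ almost everywhere in a tube around the given segment, so that whole segment lies in $O_x^y$. It follows that $T(\cdot,x)$ is constant on every segment.

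**Step 4: counting.** Call $\theta,\theta'\in V'$ equivalent if $T(\theta,x)=T(\theta',x)$ for all $x\in X$. This relation is definable.

Near any $\theta\in V'$, choose $C^2$ vector fields that form a basis of $\mathcal N^\perp$. Composing their flows for short times gives a submanifold through $\theta$, of dimension at least $k-r$ by Step 2. By Step 3, it lies in the equivalence class of $\theta$. By (F3), there is a definable transversal $\Sigma_z$ of dimension at most $r$.

Suppose that $C(p)\cap V$ has dimension $k$. It has an interior point $\theta\in V'$, and there $T(\theta,x_i)=p_i$ for all $i$. Thus $p$ is a pattern of the family
$$\{x\mapsto\mathbf 1[T(\theta,x)=1]\ :\ \theta\in\Sigma_z\}.$$
By (F1), $\Sigma_z$ is a union of boundedly many cells, each parametrised by a subset of $\mathbb R^r$, uniformly in $z$. Applying (F4) with $j=r$ and $v_i=(z,x_i)$ bounds the number of such patterns by $Cn^r$. ∎

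**Proof of Theorem 3.** For definable $V\subseteq\Theta$, let $\partial_xV$ be the set of points of $V$ at which the restriction of $\theta\mapsto h_\theta(x)$ to $V$ is not locally constant. Such a point lies in the frontier of the part of $V$ with the opposite label. By (F2),
$$\dim\partial_xV<\dim V\qquad(V\ne\emptyset).\tag{6}$$

For a sequence $\sigma=(i_1,\dots,i_j)$ of indices with $0\le j\le W$, put
$$V_\sigma=\partial_{x_{i_j}}\cdots\partial_{x_{i_1}}\Theta .$$
Let $V_\sigma^k$ be the set of its points that have a neighbourhood in $V_\sigma$ of dimension at most $k$. Then $\dim V_\sigma^k\le k$.

Say that $\sigma$ *captures* $p$ if $\dim(C(p)\cap V_\sigma^k)=k$. The sets $V_\sigma^k$ belong to finitely many definable families, which do not depend on $n$. By Lemma 2, each sequence captures at most $C'n^r$ patterns, for a constant $C'$.

Let $p$ be a $\Delta$-isolated pattern of $G_k$. Since $\dim C(p)\ge k$, we can choose $\theta\in C(p)$ outside all the finitely many sets $C(p)\cap V_\sigma^k$ that have dimension less than $k$. Then $\theta\in V_\sigma^k$ implies that $\sigma$ captures $p$.

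Suppose instead that $\theta\in V_\sigma\setminus V_\sigma^k$. There are finitely many patterns, so the version space of some pattern $p'$ meets every neighbourhood of $\theta$ in $V_\sigma$ in dimension at least $k+1$. By Lemma 1, $p'$ is a pattern of $G_{k+1}$. It therefore differs from $p$ in at least $\Delta$ coordinates. For each such coordinate $i$, we have $\theta\in\partial_{x_i}V_\sigma$.

Draw $i_1,\dots,i_W$ independently and uniformly from $[n]$. The point $\theta$ lies in $\Theta$, which is $V_\sigma$ for the empty sequence. While it lies in $V_\sigma\setminus V_\sigma^k$, the next index keeps it in the next set with probability at least $\Delta/n$. By (6), at most $W$ successful steps put it in some $V_\sigma^k$.

Thus, with probability at least $(\Delta/n)^W$, some prefix of the random sequence captures $p$. The $W+1$ prefixes together capture at most $(W+1)C'n^r$ patterns. Summing over the isolated patterns proves the theorem. ∎

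### A.3 Proof of Theorem 4

Assume $r\ge1$. Fix $\beta\in(0,1]$, an even integer $M$, and an integer $N\ge2$. Take an $r$-grid of very large side $s$, and write $(j,t)$ for $x_{j,t}$.

**Homogenisation.** For an $(n+2)$-element set $I\subseteq[s]$, consider all labelled datasets $D$ of size $n$ or $n-1$ on $[r]\times I$, and all $u,v\in[r]\times I$, allowing $u=v$. Colour $I$ by the list of the numbers
$$\lfloor N\,P_D(f(u)=f(v)=1)\rfloor,$$
indexed using positions within $I$.

The number of colours does not depend on $s$. Ramsey's theorem therefore gives a homogeneous set of any prescribed size. Reserve its last $n+2$ elements for padding smaller configurations. On the remaining elements, two configurations $(D,u,v)$ that correspond under an increasing map of second coordinates have probabilities within $1/N$ of each other.

Among these elements, first choose $t_0$. Then, for each $j=1,\dots,r$ in turn, choose a later stretch
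$$B_{j,0}<t_{j,1}<B_{j,1}<\dots<t_{j,M}<B_{j,M},$$
where each block $B_{j,m}$ has $N$ elements. The stretches occupy disjoint intervals.

Label $z_{j,m}=(j,t_{j,m})$ by $\mathbf 1[m\le M/2]$, and label $z_0=(1,t_0)$ by one. Let $\mu$ put mass $1-\beta$ on $z_0$ and spread the rest uniformly over the points $z_{j,m}$. This distribution is realisable.

**Jumps are unlikely at absent points.** Let $F_{j,m}$ be the average of $f$ over $\{j\}\times B_{j,m}$. Define the event
$$J_{j,m}=\{|F_{j,m}-F_{j,m-1}|>M^{-2}\}.$$

Suppose that $D$ has size $n$ or $n-1$, lies in the support of $\mu$, and omits $z_{j,m}$. All pairs of distinct points in the two adjacent blocks then have the same order type relative to $D$. Their values $\mathbb E[f(u)f(v)]$ lie in a common interval $[c,c+1/N]$ with $c\ge0$. Expanding the square gives
$$\mathbb E(F_{j,m}-F_{j,m-1})^2\le\frac{2N+2N(N-1)(c+1/N)-2N^2c}{N^2}\le\frac4N.$$
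Markov's inequality, and homogeneity with $u=v$, now give
$$P_D(J_{j,m})\le\xi:=4M^4/N,\qquad|\mathbb Ef(z_{j,m})-\mathbb EF_{j,m}|\le1/N.\tag{7}$$

**Accuracy forces jumps.** Fix $D$ of size $n$ in the support of $\mu$. Let $\alpha_j(D)$ be the expected error of the output on a uniformly chosen point among $z_{j,1},\dots,z_{j,M}$. Put $\sigma_m=1$ for $m\le M/2$ and $\sigma_m=-1$ otherwise. Since at most $n$ of these points occur in $D$, (7) gives
$$1-2\alpha_j(D)=\frac2M\sum_m\sigma_m\mathbb Ef(z_{j,m})\le\mathbb E\Big[\frac2M\sum_m\sigma_mF_{j,m}\Big]+\frac2N+\frac{2n}M.$$
The quantity in brackets is at most one. It is at most $1/M$ if row $j$ has no jump. Hence
$$1-2\alpha_j(D)\le\sum_mP_D(J_{j,m})+\frac{2n+1}M+\frac2N.\tag{8}$$

**Jumps expose records.** Let $\Lambda(D)$ be the sum of $\delta_i(D)$ over the records that are not located at $z_0$. Suppose that no point $z_{j,m}$ occurs twice in $D$. If record $i$ is $z_{j,m}$, then (7) applies to $D^{-i}$, so
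$$\delta_i(D)\ge P_D(J_{j,m})-e^\varepsilon\xi .$$
Applying (7) to the absent points as well, we obtain
$$\Lambda(D)\ge\sum_{j,m}P_D(J_{j,m})-(rM+ne^\varepsilon)\xi .$$

A repetition occurs with probability at most $n^2/M$. In that case we use only $\Lambda\ge0$ and $\sum_j(1-2\alpha_j)\le r$. Accuracy gives $\mathbb E\sum_j\alpha_j(D)\le r\alpha/\beta$. Combining these bounds with (8),
$$\mathbb E\Lambda\ge r\Big(1-\frac{2\alpha}\beta\Big)-\frac{r(n+1)^2}M-\frac{2r}N-(rM+ne^\varepsilon)\xi .$$

For part 1, take $\beta=1$ and use $\mathbb E\Lambda\le n\delta$. For part 2, take $\beta=4\alpha$; DP bounds every $\delta_i$ by $\delta$, so $\mathbb E\Lambda\le\beta n\delta$. In each case, let $N\to\infty$ and then $M\to\infty$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

Theorem 4 gives $\chi_\varepsilon(H)\ge r$. For the upper bound, use the classes in (3) with
$$\Delta=n^{1-\gamma},\quad c_k=-2\Delta k,\quad\lambda=n^{2\gamma-1},\quad q_0=n^{3\gamma-1},\quad q_1=n^{-\gamma}.$$
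The same values are used on datasets of size $n-1$. Since $\Pi(n)=O(n^W)$, we have $\ell=O(\ln n)$.

If a pattern $p$ of $G_k$ is not $\Delta$-isolated, some pattern $p'$ of $G_{k+1}$ lies within distance $\Delta$ of it. Then
$$S^*\le S_D(k+1,p')\le S_D(k,p)-\Delta .$$
Such a pattern contributes at most $e^{-\lambda\Delta}=\exp(-n^\gamma)$ to $K$. Each isolated pattern contributes at most one. By Theorem 3,
$$K\le(W+1)\big(Cn^{r+\gamma W}+\Pi(n)\exp(-n^\gamma)\big)=O(n^{r+\gamma W}).$$

Apply Theorem 2 with $\varepsilon_n=\lambda-\ln(1-q_1)=O(n^{-\gamma})$. We have $\lambda\ell/q_0=o(1)$ and $\ln(q_1/q_0)=(1-4\gamma)\ln n$. The exposure on every dataset is therefore at most $(r+\gamma W)/(1-4\gamma)+o(1)$.

Since $H\subseteq G_0$, we have $S^*\le\min_{h\in H}L_D(h)$. Thus
$$\mathbb EL_D(f)\le\min_{h\in H}L_D(h)+2W\Delta+\frac\ell{q_0}+\frac\ell\lambda=\min_{h\in H}L_D(h)+O(n^{1-\gamma}).$$
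The output belongs to $G_0$, whose growth function is $\Pi$. The standard Vapnik–Chervonenkis inequality gives
$$\mathbb E\sup_{f\in G_0}|\mathrm{err}_\mu(f)-L_D(f)/n|=O\big(\sqrt{\ln(2\Pi(n))/n}\big).$$
Hence the excess error is $O(n^{-\gamma})$, uniformly in $\mu$. Any fixed $\varepsilon>0$ exceeds $\varepsilon_n$ for large $n$. Letting $\gamma\downarrow0$ proves $\chi_\varepsilon(H)\le r$.

For Corollary 1, use the single class $H$ with offset zero and the same $\lambda,q_0,q_1$. Now $K\le\Pi(n)\le n^{\rho+o(1)}$. The same calculation gives exposure at most $\rho/(1-4\gamma)+o(1)$ with vanishing excess error. ∎

### A.5 Proofs for Section 5

**Proposition 1.** The first statement is (5). For the second, choose vectors $u_l$ and $v_j$ with
$$\langle\nabla_\theta F(\theta_0,x_j),u_l\rangle=\mathbf 1[j=l],\qquad\langle\nabla_xF(\theta_0,x_j),v_j\rangle=-1.$$
Then
$$F\Big(\theta_0+\tau\sum_la_lu_l,\ x_j+\tau(t-\tfrac12)v_j\Big)=\tau(a_j-t+\tfrac12)+o(\tau).$$
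For each side $s$, a small enough $\tau>0$ gives an $m$-grid. ∎

**The first two rows of the table.** Hyperplanes shatter $d$ affinely independent points. They also cut out every $d$-element subset of a set in general position. This gives the bounds on VC dimension and density in both rows.

In each row of a grid of side $d+2$, some point $x_{j,t_j}$ lies in the affine hull of its predecessors. Any hyperplane that contains the predecessors also contains this point. Hyperplanes alone therefore have order rank zero.

For the second class, suppose there were a two-row grid of that side. Consider the four hypotheses with $a_j\in\{t_j-1,t_j\}$. All their hyperplanes contain both $x_{1,t_1}$ and $x_{2,t_2}$. Thresholds on the first coordinate would then shatter these two points, which is impossible. The first coordinate axis supplies one-row grids of every side, so the order rank is one.

**Halfspaces.** The points $x_{j,t}=t\mathbf e_j$ and the halfspaces $\{x:\sum_jx_j/(a_j+\tfrac12)\le1\}$ form a $d$-grid of any side. Also $\Pi(n)=O(n^d)$ (Cover, 1965). Hence $r=\rho=d$. ∎
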